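# THE LoRA LADDER HOLDS MODEL BY MODEL: WHICH TASK SYMMETRIES CAN A SINGLE NETWORK HAVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor that reads network weights can safely ignore only the reparameterizations that preserve its target. For LoRA, the groups $\mathrm O(r)$ and $\mathrm{SP}_r$ (signed permutations) are known to be the symmetries of gradient norms that are shared by *all* models. We determine the symmetries of *each* model. For any smooth architecture and any norm of derivatives of any order, the task-symmetry group is bounded, once directions along which the derivative is constant are removed. For a LoRA adapter of rank $r\notin\{2,4\}$, every nonconstant target built from a signed-permutation-invariant norm has group exactly $\mathrm O(r)$ or $\mathrm{SP}_r$. Further groups do occur in ranks 2 and 4. We identify the group for the standard norms, for the Hessian trace, and for Gaussian robustness at a single noise level, with any number of layers. For entrywise gradient norms we compute the worst-case price of every subgroup, compact or not. Finally, the loss after any number of steps of gradient descent or Adam has exactly the orthogonal or the signed-permutation symmetry, respectively, provided the gradient at the base model is nonzero in each adapted layer.

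## 1 INTRODUCTION

Meta-models for LoRA adapters (Hu et al., 2021) are often designed to ignore the change of basis

$$C\cdot(A,B)=(CA,\ C^{-\top}B),\qquad C\in\mathrm{GL}_r, \tag{1}$$

which fixes the update $A^\top B$ (Putterman et al., 2024; Han et al., 2026). Anonymous (2026) showed that the harmless invariances for a target $T$ are exactly those in its *task-symmetry group* $G_T$. Their Theorem 4.3, the LoRA ladder, assigns the groups

$$\mathrm{GL}_r\ \supsetneq\ \mathrm O(r)\ \supsetneq\ \mathrm{SP}_r\ \supsetneq\ \{I_r\}$$

to function-level targets, Euclidean sensitivity, gradient sparsity, and distance from initialization.

The two middle levels of that theorem are *universal* groups: intersections of $G_T$ over all smooth models and all data distributions. They are obtained from specially constructed linear models. A model zoo, however, usually has one base network and one evaluation set, and the universal group is only a lower bound for its $G_T$. The theorem therefore leaves open whether a particular network can afford more invariance. It also leaves open whether other norms, higher derivatives, or several adapted layers produce new levels.

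**Approach.** We keep the model fixed and move toward infinity along its orbits. After normalization, suitable limits of its derivative tensors are highest weight vectors, and every task symmetry must preserve their norms too. These limits replace the constructed models. For targets defined by training, we instead expand around the zero adapter.

Our contributions are the following.

- **Boundedness for every architecture (Section 3).** A group of symmetries either acts boundedly on the relevant directions, or makes a derivative norm unbounded on some orbit.
- **The ladder for a single model (Section 4).** We classify $G_T$ for each LoRA model, at every derivative order and for any number of layers. Intersecting over models recovers the middle levels of Anonymous (2026), without their restriction that the rank be less than the width.
- **The price of a level (Section 4.3).** For entrywise gradient norms, the minimax logarithmic error of invariant predictors has a closed form that does not depend on the model.
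- **Training at every horizon (Section 5).** One loss and one learning-rate schedule already determine the group exactly.

## 2 Models, Targets, and Their Symmetries

Let $f(x;\mathbf w)$ be measurable in $x$ and $C^k$ in $\mathbf w\in\mathbb R^d$, with $k\ge1$, and let $\mu$ be a distribution of inputs. A group $G$ acts linearly, $g\mathbf w=\rho(g)\mathbf w$, and satisfies $f(x;g\mathbf w)=f(x;\mathbf w)$. Following Anonymous (2026), put

$$G_T=\{g\in G:\ T(g\mathbf w)=T(\mathbf w)\text{ for all }\mathbf w\}.$$

Write $\mathcal E=(\mathbb R^d)^{\otimes k}$, $\rho^\star(g)=\rho(g)^{-\top}$ and $\tau(g)=\rho^\star(g)^{\otimes k}$. By the chain rule, the derivative field $v_{\mathbf w}(x)=\nabla^k_{\mathbf w}f(x;\mathbf w)\in\mathcal E$ obeys

$$v_{g\mathbf w}=\tau(g)\,v_{\mathbf w}. \tag{2}$$

**Definition 2.1 (Norm targets).** Given a norm $N$ on $\mathcal E$ and $\gamma\ge1$, the order-$k$ norm target is

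$$T(\mathbf w)=\int N\big(v_{\mathbf w}(x)\big)^\gamma\,\mathrm d\mu(x). \tag{3}$$

We assume that it is finite at every $\mathbf w$.

Sensitivity is the case $k=1$, $N=\ell_2$, $\gamma=2$. Gradient sparsity is $k=\gamma=1$, $N=\ell_1$. Taking $f$ to be a loss and $k=2$ gives the spectral, nuclear, and entrywise norms of the Hessian.

**Running example: LoRA with several layers.** The parameters are $A_l\in\mathbb R^{r_l\times p_l}$ and $B_l\in\mathbb R^{r_l\times p'_l}$ for $l=1,\dots,n$, of arbitrary sizes, and

$$f(x;\mathbf w)=\phi(x,A_1^\top B_1,\dots,A_n^\top B_n).$$

The frozen weights are part of $\phi$. The group $G=\prod_l\mathrm{GL}_{r_l}$ acts by (1) in each layer. We write its elements as $c=(C_l)$ and regard each factor as a subgroup. A layer is *active* if $T$ depends on $(A_l,B_l)$. For a single layer, this says that $T$ is not constant.

## 3 Unbounded Symmetries Are Never Affordable

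In this section the architecture and $G$ are arbitrary. Let $Z$ be the subspace of directions $u$ such that, for almost every $x$, the map $\mathbf w\mapsto v_{\mathbf w}(x)$ is constant along all lines parallel to $u$. By (2), $Z$ is $G$-invariant. So $G$ acts on $\mathbb R^d/Z$, and $T$ is a function on this quotient.

**Theorem 3.1 (Boundedness).** *For a norm target $T$ and a subgroup $H\le G$, the following are equivalent:*

1. *The image of $H$ in $\mathrm{GL}(\mathbb R^d/Z)$ is bounded.*
2. *$T$ is bounded on every $H$-orbit.*
3. *There is $M<\infty$ with $T(h\mathbf w)\le M\,T(\mathbf w)$ for all $h\in H$ and all $\mathbf w$.*

*In particular, $G_T$ acts boundedly on $\mathbb R^d/Z$. If Item 1 fails, every $H$-invariant predictor has infinite uniform error.*

An unbounded group can fix an individual derivative tensor, so (2) alone does not give this. The proof (Appendix D) uses the symmetry of the *next* derivative.

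**Corollary 3.2 (Rotation-invariant norms).** *Suppose that $\rho(G)$ contains both polar factors of each of its elements, and that $N$ is invariant under $Q^{\otimes k}$ for all $Q\in\mathrm O(d)$. Then*

$$G_T=\{g\in G:\ \operatorname{range}(\rho(g)^\top\rho(g)-I)\subseteq Z\}.$$

*When $Z=0$, these are exactly the orthogonal symmetries.*

The hypothesis on $G$ holds for the usual symmetry groups of LoRA, deep linear networks, and multi-head attention.

## 4 Task Symmetries of a Single Model

### 4.1 The Ladder at Every Order

**Theorem 4.1 (The ladder for one model).** *Fix a LoRA model, a data distribution, and a norm target $T$ of any order whose norm is invariant under $\tau(\prod_l\mathrm{SP}_{r_l})$. Let $H_l$ be the projection of $G_T$ to $\mathrm{GL}_{r_l}$. If layer $l$ is inactive, then $H_l=\mathrm{GL}_{r_l}$. If it is active, the following hold.*

1. $\mathrm{SP}_{r_l}\le H_l\le\mathrm O(r_l)$.
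2. *If $N$ is invariant under $\tau(\mathrm O(r_l))$, then $H_l=\mathrm O(r_l)$.*
3. *If $r_l\notin\{2,4\}$, then $H_l$ equals $\mathrm{SP}_{r_l}$ or $\mathrm O(r_l)$.*
4. *If $N$ is the entrywise $\ell_q$ norm with $q\in[1,\infty]\setminus\{2\}$, then $H_l$ is finite. It equals $\mathrm{SP}_{r_l}$ under any one of these conditions:*
   - *(a) $k\le2$;*
   - *(b) $q$ is finite and not an even integer;*
   - *(c) $r_l\notin\{2,4\}$;*
   - *(d) at some $\mathbf w$, the $k$-th derivative of $f$ with respect to a single row of $A_l$ or $B_l$ is nonzero on a set of inputs of positive measure.*

*Whenever these statements identify $H_l$ as $\mathrm{GL}_{r_l}$, $\mathrm O(r_l)$ or $\mathrm{SP}_{r_l}$, it is a direct factor of $G_T$.*

For example, the $\ell_1$ norm of the derivative of any order has group exactly $\prod_l\mathrm{SP}_{r_l}$ whenever it depends on all layers. Transformations in different layers cannot compensate for each other. Condition (d) fails only for models that are polynomials of degree less than $k$ in each row.

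The proof is in Appendix E. Theorem 3.1 confines $H_l$ to the orthogonal group. Near a highest weight vector the $\ell_q$ norm contains a term $|s|^q$, which detects the coordinate axes and excludes continuous rotations.

**The ranks excluded in Item 3 are necessary.** Let $\nu$ be the norm whose unit ball is a regular octagon ($r=2$) or a 24-cell ($r=4$), placed so that it is $\mathrm{SP}_r$-invariant. Take $k=\gamma=1$, let $N$ sum $\nu$ over all columns, and let $f=(A^\top B)_{11}$. Then $T=\nu(a)+\nu(b)$, where $a,b$ are the first columns of $A,B$. Hence $G_T$ is the symmetry group of the polytope, of order $16$ or $1152$. It lies strictly between $\mathrm{SP}_r$ and $\mathrm O(r)$.

### 4.2 Curvature and Noise

The Hessian trace is not a norm, and its terms can cancel. Let $L(\mathbf w)=\ell(A_1^\top B_1,\dots,A_n^\top B_n)$ with $\ell\in C^2$, and let $\Delta_l$ be the Laplacian in $(A_l,B_l)$.

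**Theorem 4.2 (One loss, one noise level).** *The target $\operatorname{Tr}\nabla^2L$ has task-symmetry group $\prod_lH_l$, where $H_l=\mathrm{GL}_{r_l}$ if $\Delta_lL\equiv0$ and $H_l=\mathrm O(r_l)$ otherwise. If $|L|$ grows at most polynomially, then for each fixed $\sigma>0$ the target*

$$T_\sigma(\mathbf w)=\mathbb E_{\epsilon\sim\mathcal N(0,\sigma^2I)}L(\mathbf w+\epsilon)-L(\mathbf w)$$

*has the same group.*

The corresponding result of Anonymous (2026) requires invariance for all losses and for an interval of $\sigma$.

### 4.3 The Price of a Level

For $q\in[1,\infty]$ put $\kappa_q(c)=\max_l\max\{\|C_l\|_{q\to q},\ \|C_l^{-\top}\|_{q\to q}\}$.

**Theorem 4.3 (Exact worst-case price).** *Let $k=1$ and $N=\ell_q$. Let $\mathbf w$ be any checkpoint at which none of the fields $\nabla_{A_l}f$, $\nabla_{B_l}f$ is zero almost everywhere. Then, for every $c\in G$,*

$$\sup_{\mathbf w'\in G\mathbf w}\frac{T(c\mathbf w')}{T(\mathbf w')}=\kappa_q(c)^\gamma. \tag{4}$$

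*Consequently, for every subgroup $H\le G$,*

$$\inf_{\psi\ H\text{-invariant}}\ \sup_{G\mathbf w}\,|\log T-\psi|=\frac\gamma2\,\log\sup_{c\in H}\kappa_q(c). \tag{5}$$

*For $H=\prod_l\mathrm O(r_l)$ this equals $\frac\gamma2\,|\frac1q-\frac12|\,\log\max_lr_l$.*

The best rotation-invariant predictor of gradient sparsity is thus off by a worst-case factor of exactly $r^{1/4}$. On average, the price moves in the opposite direction as the rank grows.

**Proposition 4.4 (Sharp average price).** *Let $T$ be gradient sparsity, let all ranks equal $r$, and let $h$ be Haar distributed on $\mathrm O(r)^n$. For every model and every $\mathbf w$,*

$$\operatorname{Var}_hT(h\mathbf w)\le\chi_r\,\big(\mathbb E_hT(h\mathbf w)\big)^2,\qquad \chi_r=\frac{1+2(r-1)/\pi}{(\mathbb E\|\xi\|_1)^2}-1=\frac{\pi-3}{2r}+O(r^{-2}),$$

*where $\xi$ is uniform on the unit sphere of $\mathbb R^r$. The constant is attained.*

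## 5 The Optimizer Selects the Symmetry at Every Horizon

Let $L$ be as in Section 4.2. Start from $\mathbf w_0=\mathbf w$ and set

$$\mathbf g_t=\nabla L(\mathbf w_{t-1}),\qquad \mathbf m_t=\sum_{i\le t}\omega_{t,i}\,\mathbf g_i,\qquad \mathbf v_t=\sum_{i\le t}\omega'_{t,i}\,\mathbf g_i\odot\mathbf g_i .$$

The weights are fixed and nonnegative, with $\omega_{t,t},\omega'_{t,t}>0$. This includes momentum and bias-corrected exponential averages. For learning rates $\eta_t>0$, weight-decay factors $\delta_t\in(0,1]$, and $\varepsilon>0$, the updates are

$$\text{gradient descent: }\ \mathbf w_t=\delta_t\mathbf w_{t-1}-\eta_t\mathbf m_t,\qquad \text{Adam: }\ \mathbf w_t=\delta_t\mathbf w_{t-1}-\eta_t\frac{\mathbf m_t}{\sqrt{\mathbf v_t}+\varepsilon}.$$

**Theorem 5.1 (Symmetry of the final loss).** *Suppose that the gradient $\Gamma_l=\nabla_l\ell(0)$ at the base model is nonzero in each layer. Fix the hyperparameters and any $t_*\ge1$. The target $T(\mathbf w)=L(\mathbf w_{t_*})$ has task-symmetry group exactly $\prod_l\mathrm O(r_l)$ for gradient descent and exactly $\prod_l\mathrm{SP}_{r_l}$ for Adam.*

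Theorem 5.2 of Anonymous (2026) treats one step of gradient or sign descent, and intersects over all losses and an interval of learning rates. Theorem 5.1 is also stronger than a failure of equivariance, since two different trajectories could end at the same loss. The proof (Appendix G) finds both an $\ell_2$ and an $\ell_3$ norm in the expansion of Adam's final loss, with coefficients that cannot cancel.

## 6 Related Work

**Reparameterization and sharpness.** The closest work is Anonymous (2026), to whom the framework and the ladder are due. Dinh et al. (2017) made gradient and Hessian norms arbitrarily large by rescaling. Ziyin et al. (2025) studied sharpness along one-parameter symmetry groups, and showed that weight and gradient penalties robustly retain only norm-preserving continuous symmetries. Theorem 3.1 covers all linear symmetry groups, norms, and orders.

**Equivariance of optimizers.** Li et al. (2026) identify signed permutations as the part of the LoRA gauge respected by Adam (Kingma & Ba, 2015). Singh (2026) characterizes rotation-equivariant memoryless updates, and Kim (2026) proves obstructions to scale equivariance. These results concern update maps, whereas Theorem 5.1 concerns a single scalar observed at the end of training.

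**Costs of invariance.** Wang et al. (2023) bound the error of invariant regression from below by variances on orbits, and Anonymous (2026) give the corresponding identity for compact groups. Section 4.3 gives explicit worst-case and average costs for gradient targets.

**Tools.** The closed groups between $\mathrm{SP}_r$ and $\mathrm O(r)$ are known (Đoković et al., 1991; see also Li & Whitney, 1996), and Lemma E.1 reproves the part we use. Degeneration along diagonal subgroups is standard in invariant theory (Kempf & Ness, 1979). Moving a linear map between the slots of a symmetric tensor is the idea behind Harrison's (1975) center of a form. Our use of the term $|s|^q$ extends the familiar argument for $\ell_q$ isometries, as given in Lemma F.3 of Anonymous (2026).

## 7 Conclusion

The middle levels of the LoRA ladder are exact for individual networks. Apart from the degenerate and exceptional cases stated above, restricting a zoo to one base model, one dataset, or one training recipe gives no additional symmetry on weight space. Outside ranks 2 and 4, higher derivatives and other signed-permutation-invariant norms add no new levels.

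## A Summary of the Improvements

| Target | Anonymous (2026) | This paper |
|---|---|---|
| Gradient norms | Intersection over models; one layer; $r<p$ | Each model; any layers and ranks |
| Norms of higher derivatives | General criterion; inclusions for Hessians | Classification at every order |
| Gaussian robustness | All losses; an interval of $\sigma$ | One loss; one $\sigma$ |
| Loss after training | Exact for one step, over all losses and an interval of $\eta$ | Any horizon; one loss; one schedule |

The top and bottom levels of the original ladder already concern individual targets and are unchanged.

## B Limitations and Future Work

Item 4 of Theorem 4.1 leaves one case undetermined. It occurs when, simultaneously, $k\ge3$, $q\in\{4,6,\dots\}\cup\{\infty\}$, $r_l\in\{2,4\}$, and the model is a polynomial of degree less than $k$ in each row of the layer. There we prove only that $H_l$ is a finite group between $\mathrm{SP}_{r_l}$ and $\mathrm O(r_l)$.

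Task symmetries are defined on all of weight space, and our proofs use strongly rescaled or small adapters. They do not bound from below the error on a zoo of balanced checkpoints. Theorem 5.1 assumes full-batch gradients and $\varepsilon>0$. We report no experiments.

## C Notation and Standing Conventions

On $L^\gamma(\mu;\mathcal E)$ we use the norm $\|v\|_\mu=(\int N(v)^\gamma\mathrm d\mu)^{1/\gamma}$, with $\tau$ acting pointwise. Thus $T(g\mathbf w)=\|\tau(g)v_{\mathbf w}\|_\mu^\gamma$. For LoRA this is continuous in $g$, so $G_T$ is closed.

A vector $u$ has *weight* $\lambda$ if $\tau(e^D)u=e^{\langle\lambda,D\rangle}u$ for every tuple $D$ of diagonal matrices. We write $\lambda^{(l)}\in\mathbb Z^{r_l}$ for the part of $\lambda$ in layer $l$. Every standard basis tensor is a weight vector, so different weight spaces of $\mathcal E$ have disjoint coordinate supports. The matrix units $E_{ij}$ of a layer act through the derivative of $\tau$ and shift weights by $e_i-e_j$.

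We use the following standard facts.

- **(F1)** A bounded linear group preserves an inner product.
- **(F2)** Semialgebraic sets have finitely many connected components, and their polynomial images are semialgebraic. A nonempty semialgebraic set has nonempty interior in its closure (Bochnak et al., 1998, Chapter 2). Hence a semialgebraic subgroup of an orthogonal group is open in its closure, and therefore closed.
- **(F3)** Let $u$ be a vector of weight $\lambda$ in a finite-dimensional representation, annihilated by all $E_{ij}$ with $i<j$ in every layer. In the Lie algebra module generated by $u$, the weight-$\lambda$ space is $\mathbb Ru$. This follows from the Poincaré–Birkhoff–Witt theorem.
- **(F4)** An irreducible finite reflection group of rank $r=3$ or $r\ge5$ with two mirrors at angle $\pi/4$ has type $B_r$, and so has order $2^rr!$. This follows from the classification (Humphreys, 1990, Chapter 2), since that angle does not occur in types $A$, $D$, $E$ or $H$.

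## D Proofs for Section 3

**Lemma D.1.** *Let $H\le\mathrm{GL}_d$, and let $V\subseteq\mathcal E$ be a subspace preserved by all $h^{\otimes k}$, $h\in H$, on which these maps are uniformly bounded. Let $\mathcal S$ be the space of symmetric tensors in $V\otimes\mathbb R^d$. Let $U\subseteq\mathbb R^d$ be spanned by the contractions of elements of $\mathcal S$ in $k$ slots. Then $H$ preserves $U$ and acts boundedly on it.*

*Proof.* By symmetry, $\mathcal S\subseteq U^{\otimes(k+1)}$. Let $V'\subseteq V\cap U^{\otimes k}$ be spanned by the contractions of elements of $\mathcal S$ in one slot. Since $H$ preserves $\mathcal S$, it preserves $U$ and $V'$. Choose an $H$-invariant inner product on $V'$ by (F1), and set

$$K=\{g\in\mathrm{GL}(U):\ g^{\otimes k}\text{ maps }V'\text{ isometrically onto itself}\}.$$

This real algebraic group contains $H|_U$, so it suffices to show that $K$ is compact. Let $\pi:K\to\mathrm O(V')$ be the restriction homomorphism.

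*The kernel is finite.* Let $\pi(g)=I$ and $S\in\mathcal S$. Write $g_i$ for $g$ acting in slot $i$; these operators commute. Since $S\in V'\otimes U$ is symmetric, $\prod_{i\ne j}g_iS=S$ for every $j$. Therefore $g_jS=g_1\cdots g_{k+1}S$ does not depend on $j$, and

$$g_1^kS=g_1g_2\cdots g_kS=S.$$

Contracting the last $k$ slots shows that $g^k=I$ on $U$. Thus each $X$ in the Lie algebra of $\ker\pi$ satisfies $e^{ktX}=I$ for all $t$, so $X=0$. The kernel is discrete, hence finite by (F2).

*The group is compact.* By (F2), $\pi(K)$ is closed and so compact. The open mapping theorem for Lie groups gives $K/\ker\pi\cong\pi(K)$. Hence $K$ is compact. □

*Proof of Theorem 3.1.* Let $V=\{v\in\mathcal E:\sup_{h\in H}N(\tau(h)v)<\infty\}$. This is an invariant subspace, and $\tau(H)$ is uniformly bounded on it. Consider the property

$$\text{for almost every }x,\quad v_{\mathbf w}(x)\in V\ \text{ for all }\mathbf w. \tag{6}$$

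*Item 1 implies (6).* For almost every $x$, the map $\mathbf w\mapsto v_{\mathbf w}(x)$ descends to a continuous function on $\mathbb R^d/Z$. It is bounded on the bounded image of $H\mathbf w$. Now apply (2).

Clearly (6) implies Item 3, which implies Item 2.

*Item 2 implies (6).* Fix $\mathbf w$, and let $V_{\mathbf w}$ be the smallest subspace containing $v_{\mathbf w}(x)$ for almost every $x$. Then $R\mapsto\|Rv_{\mathbf w}\|_\mu$ is a norm on the finite-dimensional space $\operatorname{Hom}(V_{\mathbf w},\mathcal E)$. By Item 2 the restrictions $\tau(h)|_{V_{\mathbf w}}$ are bounded, so $V_{\mathbf w}\subseteq V$. Apply this to a countable dense set of $\mathbf w$ and use continuity.

*(6) implies Item 1.* Apply Lemma D.1 to $\rho^\star(H)$ and $V$. Fix $x$ as in (6), and let $F$ be the convolution of $f(x;\cdot)$ with a smooth compactly supported mollifier. Then $\nabla^kF$ takes values in $V$, so $\nabla^{k+1}F$ takes values in $\mathcal S\subseteq U^{\otimes(k+1)}$. Hence $\nabla^kF$ is constant along $U^\perp$.

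Shrinking the mollifier gives $U^\perp\subseteq Z$, that is, $Z^\perp\subseteq U$. So $\rho^\star(H)$ is bounded on $Z^\perp$. This is the dual of the action on $\mathbb R^d/Z$, and Item 1 follows.

Finally, $G_T$ satisfies Item 2. If Item 2 fails, an invariant predictor is constant on an orbit on which $T$ is unbounded. □

*Proof of Corollary 3.2.* Write $\rho(g)=QP$ with $Q$ orthogonal and $P$ positive definite. By (2), $Q$ preserves $T$, so $g\in G_T$ exactly when $P$ preserves $T$. In that case all integer powers of $P$ are bounded on $\mathbb R^d/Z$ by Theorem 3.1. The induced map is diagonalizable with positive eigenvalues, so it is the identity. Conversely, a map inducing the identity on $\mathbb R^d/Z$ preserves $T$. Lastly, $P$ induces the identity exactly when $P^2=\rho(g)^\top\rho(g)$ does. □

## E Proof of the Ladder for One Model

### E.1 Items 1 to 3

**Lemma E.1.** *(a) The identity component of a closed group between $\prod_l\mathrm{SP}_{r_l}$ and $\prod_l\mathrm O(r_l)$ is a product of some of the groups $\mathrm{SO}(r_l)$.*

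*(b) If $r\notin\{2,4\}$, no closed group lies strictly between $\mathrm{SP}_r$ and $\mathrm O(r)$, and $\mathrm{SP}_r$ is its own normalizer in $\mathrm O(r)$.*

*Proof.* (a) The Lie algebra is stable under conjugation by diagonal sign matrices. The elements $E_{ij}-E_{ji}$, over all layers and all $i<j$, are simultaneous eigenvectors with distinct characters. So the Lie algebra is spanned by some of them. Conjugating by permutations shows that it contains all or none of those in each layer.

(b) The case $r=1$ is trivial, so let $r=3$ or $r\ge5$. The reflections of $\mathrm{SP}_r$ form two conjugacy classes, of different sizes $r$ and $r(r-1)$. A normalizing matrix therefore permutes the $r$ coordinate reflections, and so lies in $\mathrm{SP}_r$.

An infinite closed overgroup contains $\mathrm{SO}(r)$ by (a), and hence is $\mathrm O(r)$. In a finite overgroup, the reflections generate a normal subgroup containing $\mathrm{SP}_r$. By (F4) this subgroup is $\mathrm{SP}_r$. The overgroup normalizes it and therefore equals it. □

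*Proof of Items 1 to 3.* If layer $l$ is inactive, then $\mathrm{GL}_{r_l}\le G_T$. By (2), $\mathrm{SP}_{r_l}\le G_T$ for every $l$.

Let $l$ be active. Then the coordinate space of some column of $A_l$ or $B_l$ is not contained in $Z$. The group $G$ acts on this space irreducibly, by $C_l$ or $C_l^{-\top}$, so it embeds in $\mathbb R^d/Z$. By Theorem 3.1 the group $H_l$ is bounded, and by (F1) it preserves an inner product. An $\mathrm{SP}_{r_l}$-invariant inner product is a multiple of the standard one. This proves Item 1.

Under the hypothesis of Item 2 we also have $\mathrm O(r_l)\le G_T$, which gives equality.

For Item 3, the group $G_T\cap\mathrm{GL}_{r_l}$ is closed and is normalized by $H_l\le\mathrm O(r_l)$. By Lemma E.1(b) it is $\mathrm{SP}_{r_l}$ or $\mathrm O(r_l)$, and it equals $H_l$.

In every identified case $H_l\le G_T$, so $H_l$ is a direct factor. □

In particular, $G_T$ is the product of the inactive factors and a compact group $K\le\prod_{l\text{ active}}\mathrm O(r_l)$.

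### E.2 Limits of Derivative Fields

Define

$$\mathcal C=\{v\in L^\gamma(\mu;\mathcal E):\ \|\tau(cg)v\|_\mu=\|\tau(g)v\|_\mu\ \text{ for all }c\in G_T,\ g\in G\}.$$

This set contains every $v_{\mathbf w}$. It is closed, and it is stable under scalars and under $\tau(G)$. For the rest of this appendix, fix an active layer $l$ with $r=r_l\ge2$. Matrices of size $r$ act on that layer.

**Lemma E.2 (A highest weight vector).** *The set $\mathcal C$ contains a nonzero vector $u_0$ that is annihilated by all $E_{ij}$ with $i<j$ in every layer, and that has a weight $\lambda$ whose entries in layer $l$ are not all equal.*

*Proof.* By Item 1, $\mathrm{SL}_r\not\le G_T$, so some $v_{\mathbf w}$ is not fixed by $\mathrm{SL}_r$. Let $M$ be the span of $\tau(G)v_{\mathbf w}$. It is finite-dimensional, being contained in $\operatorname{End}(\mathcal E)v_{\mathbf w}$, and it is the sum of its weight spaces.

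Some weight of $M$ has a nonconstant part in layer $l$. Otherwise the traceless diagonal matrices would act as zero, and so would the simple Lie algebra $\mathfrak{sl}_r$, contradicting the choice of $\mathbf w$.

Let $D_0$ be diagonal, traceless and strictly decreasing in layer $l$, and zero elsewhere. It pairs to zero with weights that are constant in layer $l$. It pairs positively with the decreasing rearrangement of any other weight, and the weights of $M$ are stable under permutations. Perturb $D_0$ slightly to a tuple $D$ that is strictly decreasing in every layer and separates the weights of $M$. The weight $\lambda$ maximizing $\langle\lambda,D\rangle$ then has $\lambda^{(l)}$ nonconstant.

Choose $g$ such that $\tau(g)v_{\mathbf w}$ has a nonzero component $u_0$ of weight $\lambda$. Then

$$u_0=\lim_{s\to\infty}e^{-s\langle\lambda,D\rangle}\,\tau(e^{sD}g)\,v_{\mathbf w}\in\mathcal C.$$

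For $i<j$ the operator $E_{ij}$ strictly increases the pairing with $D$, so it annihilates $u_0$. □

**Lemma E.3 (Local expansion).** *Let $N=\ell_q$, and let $X$ be an $r\times r$ matrix that is not diagonal. There are a nonzero $u\in\mathcal C$, a constant $\zeta>0$, and a real-analytic function $a$ with $a(0)=1$ such that, as $s\to0$,*

$$\|\tau(e^{sX})u\|_\mu^\gamma=a(s)^\gamma\big(\|u\|_\mu^\gamma+\zeta|s|^q+o(|s|^q)\big). \tag{7}$$

*For $q=\infty$ the bracket is exactly $\|u\|_\mu^\gamma$ for small $s$. If $X$ is skew-symmetric, then $a(s)=1-\beta s^2+o(s^2)$ with $\beta>0$.*

*Proof.* Choose $i<j$ with $\lambda^{(l)}_i\ne\lambda^{(l)}_j$. Then $E_{ij}E_{ji}u_0=(\lambda^{(l)}_i-\lambda^{(l)}_j)u_0$, so $E_{ji}u_0\ne0$. Permutations act transitively on off-diagonal positions. We can therefore choose a permutation $P$ such that $u=\tau(P)u_0$ makes at least one term of

$$b_1=\sum_{i'\ne j'}X_{i'j'}E_{i'j'}u$$

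nonzero. The terms have different weights, so $b_1\ne0$.

By (F3), transported by $P$, we have $\tau(e^{sX})u=a(s)u+b(s)$. Here $a$ is a scalar analytic function, independent of $x$, and $b(s)$ has no component of the same weight as $u$. Hence $u(x)$ and $b(s)(x)$ have disjoint supports. Uniformly in $x$,

$$b(s)(x)=s\,b_1(x)+O(s^2\|u(x)\|_q),\qquad \|b_1(x)\|_q=O(\|u(x)\|_q).$$

For $q=\infty$, the first summand dominates when $s$ is small, which gives the claim. For $q<\infty$,

$$\|\tau(e^{sX})u\|_\mu^\gamma=a(s)^\gamma\int_{u\ne0}\|u\|_q^\gamma\Big(1+\frac{\|b(s)\|_q^q}{a(s)^q\|u\|_q^q}\Big)^{\gamma/q}\mathrm d\mu.$$

This yields (7) with $\zeta=\frac\gamma q\int_{u\neq0}\|u\|_q^{\gamma-q}\|b_1\|_q^q\,\mathrm d\mu\in(0,\infty)$.

If $X$ is skew-symmetric, then $\tau(e^{sX})$ is orthogonal on $\mathcal E$. So $a(s)^2=1-\|b(s)(x)\|_2^2/\|u(x)\|_2^2$ for almost every $x$ with $u(x)\neq0$. Take such an $x$ with $b_1(x)\ne0$. □

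### E.3 Item 4

For $r=1$, Item 1 suffices. Let $r\ge2$ and $c\in K$, so that $C_l$ is orthogonal.

*Case (b).* Let $D$ be diagonal and put $X=C_l^\top DC_l$. Since $ce^{sX}=e^{sD}c$, every $u\in\mathcal C$ satisfies

$$\|\tau(e^{sX})u\|_\mu^\gamma=\|\tau(e^{sD})\tau(c)u\|_\mu^\gamma=\int\|\tau(c)u\|_q^\gamma\Big(\sum_\nu p_\nu(x)\,e^{qs\langle\nu,D\rangle}\Big)^{\gamma/q}\mathrm d\mu.$$

Here $p_\nu(x)$ is the fraction of $\|\tau(c)u(x)\|_q^q$ carried by the weight $\nu$. For complex $s$ in a small disc, the inner sum is within $1/2$ of $1$, uniformly in $x$. The integral is therefore analytic near $s=0$.

If $X$ were not diagonal, (7) would give an analytic function equal to $\zeta|s|^q+o(|s|^q)$ with $\zeta>0$. That is possible only when $q$ is an even integer. So $C_l^\top DC_l$ is diagonal for every diagonal $D$. Taking $D=e_ie_i^\top$ shows that each row of $C_l$ has one nonzero entry. Hence $C_l\in\mathrm{SP}_r$.

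This settles all $q<2$. From now on let $q>2$, including $q=\infty$.

*Finiteness and case (c).* For a nonzero skew-symmetric $X$, Lemma E.3 gives $\|\tau(e^{sX})u\|_\mu<\|u\|_\mu$ for small $s\ne0$. Thus $\mathrm{SO}(r)\not\le G_T$. This holds in every active layer of rank at least two, so $K$ is finite by Lemma E.1(a). Item 3 now gives case (c).

*Case (d).* Let $i$ be the index of the row, and let $u\ne0$ be the part of $v_{\mathbf w}$ in which all $k$ derivatives are taken in that row. Choose the diagonal element $g_s$ that multiplies derivatives in this row by $s$, multiplies derivatives in row $i$ of the other factor by $1/s$, and fixes the rest. Then $s^{-k}\tau(g_s)v_{\mathbf w}\to u$ as $s\to\infty$, so $u\in\mathcal C$.

Separating row and column indices gives $u(x)=e_i^{\otimes k}\otimes\tilde u(x)$. For each permutation $P$,

$$\|u\|_\mu=\|\tau(cP)u\|_\mu=\|C_lPe_i\|_q^k\,\|u\|_\mu.$$

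Every column of $C_l$ therefore has unit $\ell_2$ and $\ell_q$ norms, and so is a signed basis vector.

*Case (a).* For $k=1$ an active layer satisfies (d), so let $k=2$. Choose a column of some factor for each of the two slots. These choices split $\mathcal E$ into invariant coordinate blocks $\mathbb R^{r_{l'}}\otimes\mathbb R^{r_{l''}}$. Take $u_0$ and $\lambda\ne0$ from Lemma E.2. There are two possibilities.

- Suppose $\lambda=\pm(e_i+e_j)$ with $i<j$ both in layer $l$. Then $r\ge3$, because $\lambda^{(l)}$ is nonconstant. Since $E_{ij}u_0=0$, each block of $u_0(x)$ is a multiple of $e_i\otimes e_j-e_j\otimes e_i$.
- Otherwise, the weight-$\lambda$ space of each block has dimension at most one. Each block of $u_0(x)$ is then a multiple of a basis tensor whose indices in layer $l$ form the support of $\lambda^{(l)}$.

For $q>2$, a Euclidean unit vector has $\ell_q$ norm at most one, with equality only at signed basis vectors. Apply this to the entries above the diagonal in the first possibility, and to all entries in the second. It follows that $\tau(cP)$ cannot increase the $\ell_q$ norm of any block of $u_0(x)$. Since $\|\tau(cP)u_0\|_\mu=\|u_0\|_\mu$, equality holds in some nonzero block, for every permutation $P$.

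In the second possibility, this says that $C_l$ maps every coordinate axis to a coordinate axis. In the first, it says that $C_l$ maps every coordinate plane to a coordinate plane. As $r\ge3$, each axis is an intersection of two such planes. In both cases $C_l\in\mathrm{SP}_r$. □

## F Remaining Proofs for Section 4

*Proof of Theorem 4.2.*

*Trace.* Write $T_0=\operatorname{Tr}\nabla^2L$. At a point $\mathbf w$, define the symmetric matrix

$$(M_l^A)_{ij}=\sum_a\frac{\partial^2L}{\partial(A_l)_{ia}\,\partial(A_l)_{ja}},$$

and define $M_l^B$ in the same way. For $g=(D_l)\in G$, equation (2) gives

$$T_0(g\mathbf w)=\sum_l\Big[\operatorname{tr}\big(D_l^{-\top}M_l^AD_l^{-1}\big)+\operatorname{tr}\big(D_lM_l^BD_l^\top\big)\Big],$$

and the $l$-th term is $\Delta_lL(g\mathbf w)$. This shows that $\prod_lH_l\le G_{T_0}$.

Conversely, let $c\in G_{T_0}$ and suppose $\Delta_lL(\mathbf w)\ne0$. Assume first that $M=M_l^B\ne0$. Take $g=sD$ in layer $l$ and the identity elsewhere. Comparing coefficients of $s^2$ in $T_0(cg\mathbf w)=T_0(g\mathbf w)$ gives

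$$\operatorname{tr}(C_lDMD^\top C_l^\top)=\operatorname{tr}(DMD^\top).$$

By continuity this holds for singular $D$ as well. Taking $D=zy^\top$ with $y^\top My\ne0$ gives $\|C_lz\|_2=\|z\|_2$ for all $z$. If instead $M_l^A\ne0$, use $g=(sD)^{-\top}$ to see that $C_l^{-\top}$ is orthogonal.

*Noise.* Put $R(\xi)=\|\rho^\star(c)\xi\|_2^2-\|\xi\|_2^2$, and regard $L$ as a tempered distribution. By (2), $c\in G_{T_0}$ exactly when $R\,\widehat L=0$.

Invariance of $L$ gives $T_\sigma(c\mathbf w)=\mathbb E L(\mathbf w+\rho(c)^{-1}\epsilon)-L(\mathbf w)$. Hence $c\in G_{T_\sigma}$ exactly when

$$e^{-\sigma^2\|\xi\|_2^2/2}\big(e^{-\sigma^2R(\xi)/2}-1\big)\,\widehat L=0.$$

Since $(1-e^{-t})/t$ extends to a smooth positive function on $\mathbb R$, this multiplier is $R$ times a smooth function without zeros. Multiplication by such a function is a bijection of $C_c^\infty$. A tempered distribution is zero exactly when it vanishes on $C_c^\infty$, so the two conditions are equivalent. □

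*Proof of Theorem 4.3.* The element $c$ multiplies each gradient column by $C_l$ or $C_l^{-\top}$. This gives the upper bound in (4).

For the lower bound, let $Y(x)=\nabla_{B_l}f(x;\mathbf w)$, and take $g=sD$ in layer $l$ with $D$ invertible. As $s\to\infty$,

$$\frac{T(cg\mathbf w)}{T(g\mathbf w)}\longrightarrow\frac{\int\|C_lDY\|_q^\gamma\,\mathrm d\mu}{\int\|DY\|_q^\gamma\,\mathrm d\mu}.$$

Now let $D\to zy^\top$, where $z\neq0$ and $y^\top Y$ is not zero almost everywhere. Entrywise norms factor on rank-one matrices, so the ratio tends to $\|C_lz\|_q^\gamma/\|z\|_q^\gamma$. The same argument with $\nabla_{A_l}f$ and $g=(sD)^{-\top}$ treats $C_l^{-\top}$. This proves (4).

On each $H$-orbit, the best constant approximation of $\log T$ has error equal to half its oscillation. By (4), the supremum of these oscillations is $\gamma\log\sup_{c\in H}\kappa_q(c)$. This proves (5).

Finally, comparison with $\ell_2$ gives $\|Q\|_{q\to q}\le r^{|1/q-1/2|}$ for $Q\in\mathrm O(r)$. An orthogonal matrix exchanging $e_1$ and $r^{-1/2}(1,\dots,1)$ attains the bound. □

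*Proof of Proposition 4.4.* For $h=(Q_l)$, the variable $T(h\mathbf w)$ is an integral of sums of terms $\|Q_ly\|_1$, where $y$ runs over gradient columns. Each term has the law of $\|y\|_2\|\xi\|_1$.

Write a standard Gaussian vector as $Y=\|Y\|_2\,\xi$ with independent factors. This gives $\mathbb E|\xi_1\xi_2|=2/(\pi r)$, so $\mathbb E\|\xi\|_1^2=1+2(r-1)/\pi$. The standard deviation of each term is therefore $\sqrt{\chi_r}$ times its mean, and Minkowski's inequality proves the bound. Equality holds for $f=(A_1^\top B_1)_{11}$ at $B_1=0$, where there is a single term.

For the asymptotics, use $\mathbb E\|\xi\|_1=r\sqrt{2/\pi}/\mathbb E\|Y\|_2$ and $(\mathbb E\|Y\|_2)^2=r-\frac12+O(1/r)$. □

## G Proof for Section 5

*Proof of Theorem 5.1.* By (2) and induction on $t$, gradient descent commutes with orthogonal symmetries and Adam commutes with signed permutations, as in Proposition 5.1 of Anonymous (2026). So the stated groups preserve $T$.

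For the converse, fix $c\in G_T$ and a layer $l$, and write $\Gamma=\Gamma_l$. Choose unit vectors $a,b$ and $\sigma>0$ with $\Gamma b=\sigma a$ and $\Gamma^\top a=\sigma b$. Let $\mathbf w(s,z)$ equal $(s\,za^\top,0)$ in layer $l$ and zero elsewhere. Then $c\,\mathbf w(s,z)=\mathbf w(s,C_lz)$.

The other layers have zero gradient and remain zero. In layer $l$, with $\mathcal J(A,B)=(B\Gamma^\top,A\Gamma)$,

$$L(\mathbf w)=\ell(0)+\tfrac12\langle\mathbf w,\mathcal J\mathbf w\rangle+O(\|\mathbf w\|^4),\qquad\nabla L(\mathbf w)=\mathcal J\mathbf w+O(\|\mathbf w\|^3).$$

Each coordinate of $\sqrt{\mathbf v_t}$ is a Lipschitz, positively homogeneous function of the past gradients. When these gradients are $O(s)$,

$$\frac{\mathbf m_t}{\sqrt{\mathbf v_t}+\varepsilon}=\frac{\mathbf m_t}{\varepsilon}-\frac{\mathbf m_t\odot\sqrt{\mathbf v_t}}{\varepsilon^2}+O(s^3). \tag{8}$$

By induction, both methods satisfy $\mathbf w_t=s\mathbf w_t^{(1)}+s^2\mathbf w_t^{(2)}+O(s^3)$ as $s\downarrow0$. Put $\theta_{t,i}=\sigma\eta_t\omega_{t,i}/\varepsilon$, reading $\varepsilon=1$ for gradient descent.

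*First order.* We have $\mathbf w_t^{(1)}=(\alpha_t\,za^\top,\ -\alpha'_t\,zb^\top)$, where $\alpha_0=1$, $\alpha'_0=0$, and

$$\alpha_t=\delta_t\alpha_{t-1}+\sum_{i\le t}\theta_{t,i}\,\alpha'_{i-1},\qquad\alpha'_t=\delta_t\alpha'_{t-1}+\sum_{i\le t}\theta_{t,i}\,\alpha_{i-1}.$$

For $t\ge1$ both numbers are positive and independent of $z$. The coefficient of $s^2$ in $T(\mathbf w(s,z))$ is $-\sigma\alpha_{t_*}\alpha'_{t_*}\|z\|_2^2$. Hence $\|C_lz\|_2=\|z\|_2$ for all $z$. This completes the proof for gradient descent.

*Second order for Adam.* Write $\tilde z=z\odot|z|$, and define $\tilde a$ and $\tilde b$ likewise. The leading term of $\mathbf g_i$ is $s\sigma(-\alpha'_{i-1}za^\top,\ \alpha_{i-1}zb^\top)$. Therefore

$$\frac{\eta_t}{\varepsilon^2}\,\mathbf m_t\odot\sqrt{\mathbf v_t}=s^2\big(-\varphi_t\,\tilde z\tilde a^\top,\ \varphi'_t\,\tilde z\tilde b^\top\big)+O(s^3),$$

with $\varphi_t\ge0$ and $\varphi'_t>0$ independent of $z$.

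Set $x_t=-\langle za^\top,A_t^{(2)}\rangle$ and $y_t=\langle zb^\top,B_t^{(2)}\rangle$. Then $x_0=y_0=0$, and (8) gives

$$x_t=\delta_tx_{t-1}+\sum_{i\le t}\theta_{t,i}\,y_{i-1}+\varphi_t\|a\|_3^3\|z\|_3^3,$$

$$y_t=\delta_ty_{t-1}+\sum_{i\le t}\theta_{t,i}\,x_{i-1}+\varphi'_t\|b\|_3^3\|z\|_3^3.$$

All coefficients are nonnegative. Thus $x_t$ and $y_t$ are $\|z\|_3^3$ times nonnegative constants independent of $z$, and the constant for $y_t$ is positive when $t\ge1$. The coefficient of $s^3$ in $T(\mathbf w(s,z))$ is

$$\big\langle\mathcal J\mathbf w^{(1)}_{t_*},\mathbf w^{(2)}_{t_*}\big\rangle=\sigma\big(\alpha'_{t_*}x_{t_*}+\alpha_{t_*}y_{t_*}\big),$$

which is a positive constant times $\|z\|_3^3$.

So $C_l$ preserves both the $\ell_2$ and the $\ell_3$ norm. Each of its columns has unit norm in both, and is therefore a signed basis vector. Hence $C_l\in\mathrm{SP}_{r_l}$. □
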